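# THE SLOWING OF SYSTEMATIC OVERRELAXATION BY NONNEGATIVITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Throughout this paper $A=(a_{ij})$ is a real symmetric positive definite matrix of order $n$, and $b\in\mathbb R^n$. The following problem has exactly one solution.

**Problem 1**

Determine $x,y\in\mathbb R^n$ satisfying
$$Ax-y=b,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0. \tag{1.1}$$

Cryer [2] proved that the projected form of S.O.R. converges to this solution:

**Algorithm 1**

Given $x^{(0)}\ge0$ and $0<\omega<2$, compute, for $k=0,1,\dots$ and $i=1,\dots,n$,
$$x_i^{(k+1)}=\max\Big\{0,\;x_i^{(k)}+\frac{\omega}{a_{ii}}\Big(b_i-\sum_{j<i}a_{ij}x_j^{(k+1)}-\sum_{j\ge i}a_{ij}x_j^{(k)}\Big)\Big\}. \tag{1.2}$$

With $e^{(k)}=x^{(k)}-x$, its asymptotic rate of convergence is
$$R(A,b,\omega)=-\log\Big\{\sup_{x^{(0)}\ge0}\ \limsup_{k\to\infty}\|e^{(k)}\|^{1/k}\Big\}.$$
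Ordinary S.O.R. has iteration matrix $\mathcal L_\omega(A)$ and rate $R_\infty(A,\omega)=-\log\rho(\mathcal L_\omega(A))$.

Let $X=\{i: x_i>0\}$ and $T=\{i:y_i=0\}$, and denote the corresponding principal submatrices by $A(X)$ and $A(T)$. The problem is *nondegenerate* if $X=T$. Cryer showed that the rate is then that of S.O.R. on $A(X)$. Since $X$ is not known beforehand, he advised, for his consistently ordered matrices, using the parameter $\omega_b$ which is best for the whole of $A$. For degenerate problems he conjectured a comparison with S.O.R. on $A(T)$.

These proposals suggest a question about general matrices. *Suppose we know only how fast S.O.R. converges for $A$. How slow can Algorithm 1 be, and how much of the loss can be recovered by changing $\omega$?*

To state the answer we put
$$N=N(A,\omega)=n\,\frac{1+\rho(\mathcal L_\omega(A))}{1-\rho(\mathcal L_\omega(A))}, \tag{1.3}$$
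which is about $2n/R_\infty(A,\omega)$ when $R_\infty$ is small. We prove the following.

(i) For all $A$, $b$ and $0<\omega<2$, we have $R(A,b,\omega)\ge N^{-2}$. For an explicit $\omega'$, depending only on $n$ and $\omega$, we have $R(A,b,\omega')\ge N^{-3/2}$.

(ii) For every $n\ge22$ there are nondegenerate problems, with $\omega=\omega_b$ and $N$ arbitrarily large, for which both bounds are attained up to absolute constants. In these problems no parameter gives a rate of higher order than $N^{-3/2}$.

(iii) For $n\ge22$ and each $1\le\omega<2$, among matrices with $R_\infty(A,\omega)\le1$, the largest possible value of $R_\infty(A,\omega)/R(A,b,\omega)$ has order $n^2/(2-\omega)$. If Algorithm 1 is allowed its best parameter, the order is $n^{3/2}/(2-\omega)^{1/2}$.

(iv) Cryer's conjecture is false. For $\omega=1$ it fails by a factor of order $n^2$.

For the model problem, overrelaxation replaces the rate by its square root. By (ii), for general matrices the constraints can square it again.

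Luo and Tseng [8] proved that Algorithm 1 converges linearly, with constants derived from an error bound. The closest comparison with the linear method known to us is that of Park [9]. He shows that, for block Gauss–Seidel with a positive definite matrix and separable constraints, the energy contraction factor of one sweep is no worse than in the linear case. Our results show that the spectral radius, by which $\omega$ is classically chosen, behaves quite differently. Sun and Ye [10] and Lee and Wright [5] showed that Gauss–Seidel is slow for the matrix $B$ of Section 4. Our main construction borders $B$ so that S.O.R. becomes fast; the constraints then remove the border.

Section 2 contains preliminaries, and Section 3 the lower bound for the rate. The bordered matrices are constructed in Section 4 and used in Section 5 to prove sharpness. Section 6 treats the conjecture.

## 2. PRELIMINARY RESULTS

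We use three facts from [2].

(C1) The iterates converge to $x$, and $u^TAu-2b^Tu$ does not increase at any coordinate step (Theorem 3.1 and its proof).

(C2) For large $k$, $x_i^{(k)}=0$ whenever $i\notin T$ (Lemma 4.1).

(C3) If $X=T\neq\emptyset$, then $R(A,b,\omega)=R_\infty(A(X),\omega)$ (Theorem 4.2).

A positive diagonal scaling changes none of the rates, so we assume that $a_{ii}=1$. We write
$$\delta=\frac{2-\omega}{\omega},\qquad S=\big(\operatorname{sign}(i-j)\,a_{ij}\big),\qquad M=\tfrac12(A+\delta I+S).$$
A second parameter $\omega'$ has $\delta'=(2-\omega')/\omega'$. The matrix $S$ is skew-symmetric, $M$ is lower triangular with diagonal entries $1/\omega$, and $\mathcal L_\omega(A)=I-M^{-1}A$. If
$$G=A^{-1/2}(\delta I+S)A^{-1/2}, \tag{2.1}$$
then
$$A^{1/2}\mathcal L_\omega(A)A^{-1/2}=(G-I)(G+I)^{-1}. \tag{2.2}$$
The symmetric part of $G$ is $\delta A^{-1}$. Hence the eigenvalues $g_j$ of $G$ lie in the open right half-plane, and those of $\mathcal L_\omega(A)$ are $(g_j-1)/(g_j+1)$.

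For $\operatorname{Re}g>0$ and $\lambda=(g-1)/(g+1)$ we set
$$\Psi(g)=\frac{|g|^2+1}{2\operatorname{Re}g}=\frac{1+|\lambda|^2}{1-|\lambda|^2}=\coth(-\log|\lambda|),$$
with $\coth\infty=1$. It follows that
$$\coth R_\infty(A,\omega)=\max_j\Psi(g_j),\qquad |g_j|\le N/n. \tag{2.3}$$
Kahan's inequality $\rho(\mathcal L_\omega)\ge|\omega-1|$ (see Varga [11]) gives
$$N\ge n/\delta. \tag{2.4}$$

The proof of the first lemma follows the triangularization argument used by Davies and Simon [3] for resolvents of contractions.

**Lemma 2.1**

For every complex unit vector $z$, $\ |\delta+z^*Sz|\le N\,z^*Az$.

**Proof:** Let $(g_{ij})$ be an upper triangular matrix unitarily similar to $G$. Its Hermitian part is positive definite. Therefore, for $i<j$,
$$|g_{ij}|^2\le4\operatorname{Re}g_{ii}\operatorname{Re}g_{jj}\le4(N/n)^2.$$
For any $w$ we obtain
$$\Big|\sum \bar w_ig_{ij}w_j\Big|\le\frac Nn\Big(\sum|w_i|\Big)^2\le N\|w\|^2.$$
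Thus $|w^*Gw|\le N\|w\|^2$ for all $w$. Take $w=A^{1/2}z$. ∎

## 3. A LOWER BOUND FOR THE RATE OF CONVERGENCE

We first pass from Algorithm 1 to quadratic forms. The device is a weighted "off-by-one" inequality of the kind used by Lessard, Recht and Packard [6]. See also [7] for the transfer of such estimates to projected methods.

**Lemma 3.1**

For complex unit vectors $z$ let $g(z)=(\delta+z^*Sz)/z^*Az$. Then, for every $b$,
$$\coth R(A,b,\omega)\le\max_z\Psi(g(z)).$$

**Proof:** Choose $r<1$ exceeding $\max_z|g(z)-1|/|g(z)+1|$. It suffices to show that $\|e^{(k)}\|=O(r^k)$.

By (1.2), the vector $\nu=Mx^{(k)}+(A-M)x^{(k-1)}-b$ satisfies $\nu\ge0$ and $\nu^Tx^{(k)}=0$. Moreover,
$$\nu-y=Me^{(k)}+(A-M)e^{(k-1)},\qquad e^{(k)}-r^2e^{(k-1)}=x^{(k)}-r^2x^{(k-1)}-(1-r^2)x.$$
Setting $f_k=y^Tx^{(k)}\ge0$, we find that
$$(e^{(k)}-r^2e^{(k-1)})^T\big(Me^{(k)}+(A-M)e^{(k-1)}\big)\le r^2f_{k-1}-f_k. \tag{3.1}$$

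Fix $K$. Put $u_k=0$ for $k<0$, $u_k=r^{-k}e^{(k)}$ for $0\le k\le K$, and $u_k=ru_{k-1}$ for $k>K$. Multiplying (3.1) by $r^{-2k}$ and summing over $1\le k\le K$ gives
$$\sum_{k\in\mathbb Z}(u_k-ru_{k-1})^T\big(Mu_k+r^{-1}(A-M)u_{k-1}\big)\le f_0+u_0^TMu_0. \tag{3.2}$$
By Parseval's identity, the left side is the mean over $|\zeta|=1$ of
$$\operatorname{Re}\big[(1-r\bar\zeta)\,\hat u^*\big(M+r^{-1}\zeta(A-M)\big)\hat u\big],\qquad \hat u=\sum u_k\zeta^k. \tag{3.3}$$

For a unit vector $z$ put $p=z^*Mz$ and $p'=z^*(A-M)z=\bar p-\delta$. With $z$ in place of $\hat u$, (3.3) equals
$$\delta+\operatorname{Re}[\zeta(p'/r-r\bar p)].$$
Now $|p'/p|=|g(z)-1|/|g(z)+1|<r$, and
$$r^2\delta^2-|p'-r^2\bar p|^2=r^2|\bar p-p'|^2-|p'-r^2\bar p|^2=(1-r^2)(r^2|p|^2-|p'|^2)>0.$$
By compactness, (3.3) is at least $\eta\|\hat u\|^2$ for some $\eta>0$ independent of $K$. Hence (3.2) bounds $\|u_K\|$ independently of $K$. ∎

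**Theorem 3.2**

Let $q\le n$ be the largest number of nonzero entries in a row of $A$. For every $b$ and all $\omega,\omega'\in(0,2)$,
$$\coth R(A,b,\omega')\le\frac{N(A,\omega)}2\Big(\frac{\delta'}{\delta}+\frac q{\delta'}\Big). \tag{3.4}$$
If $T\ne\emptyset$, the same holds with $N(A(T),\omega)$ in place of $N(A,\omega)$, and with $q$ computed for $A(T)$.

**Proof:** For a unit vector $z$ write $a=z^*Az$ and $z^*Sz=i\kappa$. Since $|a_{ij}|\le1$, we have $|\kappa|\le q-1$ and $a\le q\le N$. By Lemma 2.1, $\delta/a\le N$ and $|\kappa|/a\le N$. Therefore
$$\Psi\Big(\frac{\delta'+i\kappa}a\Big)=\frac{\delta'}{2a}+\frac{\kappa^2/a+a}{2\delta'}\le\frac{N\delta'}{2\delta}+\frac{N(q-1)+N}{2\delta'}.$$
Lemma 3.1, applied with $\omega'$, yields (3.4).

By (C2), the components in $T$ are eventually generated by Algorithm 1 for $A(T)$ and the corresponding part of $b$, while the others vanish. This gives the last assertion. ∎

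**Corollary 3.3**

Let $N=N(A,\omega)$ and $\omega'=2/(1+\sqrt{n\delta})$. For every $b$,
$$R(A,b,\omega)\ge N^{-2},\qquad R(A,b,\omega')\ge N^{-3/2}.$$

**Proof:** For $\delta'=\delta$ and $\delta'=\sqrt{n\delta}$, the right side of (3.4) is at most $N(1+n/\delta)/2$ and $N\sqrt{n/\delta}$, respectively. Now use (2.4) and $R\ge\tanh R$. ∎

For sparse matrices there is a version free of $n$. Suppose that $K$ sweeps of S.O.R. always halve the energy norm of the error. The matrix (2.2) is a contraction, so a Neumann series gives $\|G\|\le4K$. Also $1/\delta\le N/n\le4K$. The proof of (3.4) then applies with $5K$ in place of $N$. Thus $R(A,b,\omega)\ge1/(13qK^2)$, and the choice $\delta'=\sqrt{q\delta}$ gives $R(A,b,\omega')\ge1/(10q^{1/2}K^{3/2})$.

## 4. CONSTRUCTION OF THE BORDERED MATRICES

Let $0<\epsilon<1$ and $s=\sqrt{1-\epsilon}$, and let $\mathbf 1$ be the $m$-vector of ones. We consider
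$$B=\epsilon I+s^2\mathbf 1\mathbf 1^T,\qquad C=\begin{pmatrix}B&s\mathbf 1h^T\\ sh\mathbf 1^T&H\end{pmatrix}, \tag{4.1}$$
where $H$ is symmetric positive definite with unit diagonal, and $h$ is a real vector. We abbreviate
$$\beta=\omega-1,\qquad \alpha=\omega s^2,\qquad\lambda_0=1-\omega\epsilon.$$

The characteristic polynomial of $\mathcal L_\omega(A)$ is the determinant of $Q_A(\lambda)=\omega(A+(\lambda-1)M)$. This matrix has entries $\lambda+\beta$ on the diagonal, $\omega\lambda a_{ij}$ below it, and $\omega a_{ij}$ above it.

**Lemma 4.1**

Let $\phi(\lambda)=\omega\lambda\,h^TQ_H(\lambda)^{-1}h$. Then
$$\det Q_C=\det Q_H\cdot\frac{(\lambda-\phi)(\lambda-\lambda_0)^m-(1-\phi)\big((1-\alpha)\lambda+\beta\big)^m}{\lambda-1}. \tag{4.2}$$

**Proof:** The Schur complement of $Q_H$ in $Q_C$ is $Q_B-\alpha\phi\mathbf 1\mathbf 1^T$. Its entries are $d=\lambda+\beta-\alpha\phi$ on the diagonal, $l=\alpha(\lambda-\phi)$ below it, and $u=\alpha(1-\phi)$ above it.

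Adding $t$ to every entry changes the determinant by a linear function of $t$. The matrix becomes triangular for $t=-u$ and for $t=-l$. Its determinant is therefore $[l(d-u)^m-u(d-l)^m]/(l-u)$, which gives (4.2). ∎

**Example 1:** Let $\omega=1$, $H=(1)$ and $h=(1)$. Then $\phi\equiv1$, and
$$\det Q_C=\lambda(\lambda-1+\epsilon)^m. \tag{4.3}$$
Thus Gauss–Seidel has rate at least $\epsilon$ on $C$. Lemma 5.1 will show that, as $\epsilon\to0$, deleting the last row and column reduces the rate to $O(\epsilon/m^2)$.

For $\omega>1$ we shall make $1-\phi$ vanish to high order at $\lambda=1$. The idea is borrowed from rational absorbing boundary conditions for wave equations (Engquist and Majda [4], Asvadurov et al. [1]).

**Lemma 4.2**

Let $1<\omega<2$, let $\ell\ge2$ be even, and put $W=(\lambda-\beta^2)/(\beta(\lambda-1))$. There exist $H$ of order $\ell$ and a vector $h$ such that all zeros of $\det Q_H$ have modulus $\beta$, and
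$$\phi=\frac{\lambda(W^\ell-1)}{\lambda W^\ell-\beta}. \tag{4.4}$$
The vector $v=H^{-1}h$ satisfies
$$h^Tv=1,\qquad\|v\|^2=1/\delta. \tag{4.5}$$

**Proof:** Put $\lambda=\beta\zeta$. Then $W=(\zeta-\beta)/(\beta\zeta-1)$, and $V=\zeta W^\ell$ is a Blaschke product of degree $\ell+1$ with real coefficients. We have $V(\pm1)=\pm1$ and $V(1/\zeta)=1/V(\zeta)$. Also $\zeta V'/V>0$ on the unit circle.

The roots of $V=1$ are therefore simple, and consist of $1$ and $\ell/2$ pairs $e^{\pm i\theta_j}$ with $0<\theta_j<\pi$. Let $D_j>0$ be the value of $\zeta V'$ at $e^{i\theta_j}$.

The right side of (4.4) is $(1+\zeta)F$, where
$$F=\frac{V-\zeta}{(1+\zeta)(V-1)}.$$
Since $F(1/\zeta)=F(\zeta)$, $F$ is a rational function of $\xi=\zeta+1/\zeta$. It vanishes at $\zeta=0$, and its singularities at $\zeta=\pm1$ are removable. Its only poles in $\xi$ are thus the simple poles $2\cos\theta_j$. Evaluating at $\zeta=e^{i\theta_j}$, the residues are
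$$w_j=\frac{\zeta(1-\zeta)}{(1+\zeta)D_j}\cdot\frac{\zeta^2-1}{\zeta^2}=\frac{2-2\cos\theta_j}{D_j}>0.$$
Consequently,
$$(1+\zeta)F=\sum_j\frac{w_j\,\lambda(\lambda+\beta)}{\lambda^2-2\beta\lambda\cos\theta_j+\beta^2}. \tag{4.6}$$

Let $H$ be the direct sum of the blocks $\begin{pmatrix}1&\mu_j\\ \mu_j&1\end{pmatrix}$, where
$$\omega^2\mu_j^2=2\beta(1+\cos\theta_j).$$
These blocks are positive definite, because $4\beta<\omega^2$. Let the corresponding part of $h$ be $(\sqrt{w_j/\omega},\,0)^T$.

The $j$th block of $Q_H$ has as its determinant the $j$th denominator in (4.6). The leading entry of its inverse is $\lambda+\beta$ divided by that determinant. This proves (4.4) and the assertion about the zeros.

Finally, $1-\phi=(\lambda-\beta)/(\lambda W^\ell-\beta)$ has a zero of order $\ell\ge2$ at $\lambda=1$. From the definition of $\phi$,
$$\phi(1)=h^Tv,\qquad \phi'(1)=h^Tv-\tfrac12(v^THv+\delta\|v\|^2).$$
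Equations (4.5) follow. ∎

**Lemma 4.3**

Let $1\le\omega<2$, $m\ge3$ and $0<\epsilon\le(2-\omega)/6$. There is a positive definite matrix $C$ of the form (4.1), of order at most $3m+2$, such that
$$\rho(\mathcal L_\omega(C))^2\le1-\epsilon/2,\qquad \|C^{-1}\|\ge\frac{(1-\epsilon)m}{\delta\epsilon}. \tag{4.7}$$

**Proof:** For $\omega=1$ use Example 1. For $\omega>1$ use Lemma 4.2 with $\ell=2m+2$. In both cases (4.5) holds.

The Schur complement of $H$ in $C$ is then $\epsilon I$, so $C$ is positive definite. The vector $z=(\mathbf 1,-smv)$ has $z^TCz=\epsilon m$ and $\|z\|^2\ge s^2m^2/\delta$. This proves the second inequality.

For $\omega=1$ the first inequality follows from (4.3). Let $\omega>1$, and suppose that $\lambda$ is an eigenvalue of $\mathcal L_\omega(C)$ with
$$0<\tau:=1-|\lambda|^2\le\epsilon/2.$$
Put
$$\sigma=2-\omega,\qquad \Delta=|\lambda-1|,\qquad \eta=\frac{\sigma}{\lambda-1}.$$
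Then $\tau\le\sigma/12$, $|\lambda|>\beta$ and $\operatorname{Re}\eta<0$. Also $W=(1+\omega\eta)/\beta$, and
$$|W|^2=1+\frac{(1-\beta^2)(|\lambda|^2-\beta^2)}{\beta^2\Delta^2}\ge1+\frac{\omega(\omega-1/12)}{\beta^2}|\eta|^2\ge1+3|\eta|^2. \tag{4.8}$$
Furthermore,
$$|\lambda-\lambda_0|\ge(1-\tau)-\lambda_0\ge\omega\epsilon/2,\qquad\text{so that}\qquad\Delta\le3|\lambda-\lambda_0|. \tag{4.9}$$
By (4.2) and (4.4),
$$\lambda P=\psi^m,\qquad\text{where}\qquad P=\frac{W^\ell+\eta}{1+\eta},\qquad\psi=1-\frac{\alpha(\lambda-1)}{\lambda-\lambda_0}. \tag{4.10}$$

We first prove that
$$|P|\ge|W|^m. \tag{4.11}$$
Suppose that $\ell|\eta|\ge4/3$. By (4.8),
$$|W|^{\ell/2}\ge1+\tfrac34\ell|\eta|^2\ge1+|\eta|.$$
Hence $|W^\ell+\eta|\ge|W|^\ell-|\eta|\ge|W|^{\ell/2}$. Since $|1+\eta|^2\le1+|\eta|^2\le|W|^2$, (4.11) follows.

Suppose instead that $\ell|\eta|<4/3$. Then $\omega|\eta|<8/(3\ell)\le\sin(\pi/\ell)$. Thus $|\arg W|<\pi/\ell$, and $\operatorname{Im}W^\ell\cdot\operatorname{Im}\eta\ge0$. With $\Lambda=|W|^\ell>1$, this gives $\operatorname{Re}(W^\ell\bar\eta)\ge\Lambda\operatorname{Re}\eta$. Therefore
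$$|W^\ell+\eta|^2\ge\Lambda^2+2\Lambda\operatorname{Re}\eta+|\eta|^2=\Lambda|1+\eta|^2+(\Lambda-1)(\Lambda-|\eta|^2)\ge\Lambda|1+\eta|^2,$$
and (4.11) again follows.

Next we prove that
$$|\psi|<|\lambda W|. \tag{4.12}$$
Using $2\operatorname{Re}(\lambda-1)=-\tau-\Delta^2$, we compute
$$|\psi|^2=1+\frac{\alpha(\omega\epsilon\tau-\sigma\Delta^2)}{|\lambda-\lambda_0|^2}.$$
Here $\alpha\omega\epsilon\tau\le2\epsilon^2\le\sigma^2/18$. By (4.9), the positive part of the fraction is therefore at most $|\eta|^2/2$. By (4.8), $|\lambda W|^2\ge1-\tau+\frac52|\eta|^2$. Hence
$$|\lambda W|^2-|\psi|^2\ge2|\eta|^2+\frac{\alpha\sigma\Delta^2}{|\lambda-\lambda_0|^2}-\tau.$$
If $\Delta\le\sigma$, the first term on the right is at least $2$. If $\Delta>\sigma$, then $|\lambda-\lambda_0|\le\Delta+\omega\epsilon\le4\Delta/3$, and the second term is at least $\frac56\cdot\frac9{16}\sigma>\tau$. This proves (4.12).

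From (4.11) and (4.12), $|\psi|^m<|\lambda|^m|W|^m\le|\lambda P|$, contrary to (4.10). ∎

## 5. SHARPNESS OF THE BOUND

The next two lemmas show that $B$ is slow when $\delta'$ is small, and that $C$ is slow when $\delta'$ is large.

**Lemma 5.1**

Let $m\ge3$ and $0<\epsilon\le1/6$. For all $\omega'\in(0,2)$,
$$\coth R_\infty(B,\omega')\ge\frac{m^2}{800\,\delta'\epsilon}.$$

**Proof:** Form the matrix $G$ of (2.1) for $B$ and $\omega'$. Put $t=\delta'/\epsilon$ and $\varrho=\max|g_j|$. The symmetric part of $G$ has the eigenvalue $t$ with multiplicity $m-1$, and one further eigenvalue in $(0,t)$. Hence $\operatorname{Re}g_j\le t$. Taking the trace gives $t\le3\varrho/2$.

The symmetric part of $G-tI$ has Frobenius norm at most $t$. The strictly triangular part of a Schur form of $G$ therefore has Frobenius norm at most $\sqrt2\,t$. Thus
$$\|G\|\le\varrho+\sqrt2\,t\le3.2\,\varrho.$$

Now take $z_j=m^{-1/2}e^{2\pi ij/m}$. Then $z^*Bz=\epsilon$, and summing geometric series gives $z^*Sz=-is^2\cot(\pi/m)$. Since $\cot(\pi/m)\ge m/(3\sqrt3)$,
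$$\|G\|\ge\frac{s^2\cot(\pi/m)}\epsilon\ge\frac{m}{6.24\,\epsilon}.$$
Hence $\varrho\ge m/(20\epsilon)$. By (2.3), $\coth R_\infty\ge\varrho^2/(2t)$, which is the assertion. ∎

**Lemma 5.2**

Let $C$ be as in Lemma 4.3. If $t=\delta'/\delta\ge20$, then
$$\coth R_\infty(C,\omega')\ge\frac{tm}{200\,\epsilon}.$$

**Proof:** Let $G$ and $G'$ be the matrices (2.1) for $C$, with parameters $\omega$ and $\omega'$. They have the same skew part, and their order is at most $4m$.

By (4.7), the eigenvalues of $G$ have modulus at most $8/\epsilon$, and $\delta^2\operatorname{tr}C^{-2}\ge2m^2/(3\epsilon^2)$. Therefore
$$\operatorname{tr}G'=t\operatorname{tr}G\le32\,tm/\epsilon,$$
$$\operatorname{tr}G'^2=\operatorname{tr}G^2+(t^2-1)\delta^2\operatorname{tr}C^{-2}\ge\frac{-256m+\frac23(t^2-1)m^2}{\epsilon^2}\ge\frac{t^2m^2}{3\epsilon^2}.$$
On the other hand,
$$\operatorname{tr}G'^2\le\sum_j(\operatorname{Re}g_j')^2\le\big(\max_j\operatorname{Re}g_j'\big)\operatorname{tr}G'.$$
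So $\operatorname{Re}g'_j\ge tm/(96\epsilon)$ for some $j$. Since $\Psi(g)\ge\frac12\operatorname{Re}g$, the lemma follows from (2.3). ∎

**Theorem 5.3**

There is an absolute constant $c_0\in(0,1/6)$ with the following property. Let $n\ge22$, $1\le\omega<2$ and $0<\epsilon\le(2-\omega)/6$. Then there is a nondegenerate problem of order $n$ such that
$$2c_0\,n/\epsilon\le N(A,\omega)\le8n/\epsilon \tag{5.1}$$
and, simultaneously for all $\omega'\in(0,2)$,
$$\coth R(A,b,\omega')\ge c_0\,\frac n\epsilon\Big(\frac{\delta'}\delta+\frac n{\delta'}\Big). \tag{5.2}$$

**Proof:** Let $m=\lfloor(n-4)/6\rfloor$, so that $m\ge3$ and $m\ge n/9$. Take $C$ from Lemma 4.3, and put
$$A=C\oplus C\oplus I,$$
where the identity block brings the order up to $n$. By (4.7), and because $\beta^2\le1-\epsilon/2$, we have $N(A,\omega)\le8n/\epsilon$.

Let $X$ consist of the first $m$ indices of the first copy of $C$ and all indices of the second. Let $x$ and $y$ be the indicator vectors of $X$ and of its complement, and put $b=Ax-y$. The problem is nondegenerate and $A(X)=B\oplus C$. By (C3),
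$$R(A,b,\omega')=\min\{R_\infty(B,\omega'),\,R_\infty(C,\omega')\}.$$

Lemma 5.1 bounds the left side of (5.2) below by an absolute multiple of $n^2/(\epsilon\delta')$. If $\delta'/\delta\ge20$, Lemma 5.2 also bounds it below by an absolute multiple of $n\delta'/(\epsilon\delta)$. If $\delta'/\delta<20$, then $\delta'<20$, and so $\delta'/\delta\le400\,n/\delta'$; in that case the first bound suffices. This proves (5.2).

Comparing (5.2) with (3.4) gives the left half of (5.1). ∎

In view of (2.4), the range of $\epsilon$ covers every order of magnitude that $N$ can have. Thus, for $n\ge22$ and $\omega\ge1$, the bound (3.4) with $q=n$ is sharp up to an absolute factor in $n$, $N$, $\omega$ and $\omega'$ together.

Statement (iii) of Section 1 follows by taking $\delta'=\delta$ and $\delta'=\sqrt{n\delta}$ in (3.4), and letting $\epsilon$ be small in Theorem 5.3.

We now consider the optimum parameter.

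**Theorem 5.4**

There is an absolute constant $c_1$ such that, for all $n\ge22$ and $0<\epsilon\le c_0$, some nondegenerate problem of order $n$ has the following properties. If $\omega_b$ maximizes $R_\infty(A,\cdot)$ and $N=N(A,\omega_b)$, then $n/(c_1\epsilon)\le N\le8n/\epsilon$, and
$$R(A,b,\omega')\le c_1N^{-2}\qquad\text{for }\omega_b\le\omega'<2, \tag{5.3}$$
$$R(A,b,\omega')\le c_1N^{-3/2}\qquad\text{for }0<\omega'<2. \tag{5.4}$$

**Proof:** Apply Theorem 5.3 with $\omega=2-6\epsilon$, so that $\delta\le6\epsilon$. Then $N\le N(A,\omega)\le8n/\epsilon$.

Let $\delta_b$ correspond to $\omega_b$, and put $t=\delta_b/\delta$. If $t\ge20$, Lemma 5.2 gives
$$\frac{tm}{200\epsilon}\le\coth R_\infty(A,\omega_b)\le\frac Nn\le\frac8\epsilon.$$
So in every case $t\le534$, and $\delta_b\le3204\,\epsilon$. The lower bound for $N$ now follows from (2.4).

The right side of (5.2) is at least $2c_0(n/\epsilon)\sqrt{n/\delta}\ge2$. Hence $R\le2\tanh R$ for every $\omega'$, and (5.4) follows. For $\omega'\ge\omega_b$, the right side of (5.2) is also at least $c_0n^2/(\epsilon\delta_b)$. This gives (5.3). ∎

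For these problems the customary advice to overestimate the parameter is the wrong way round. Every $\omega'\ge\omega_b$ gives a rate $O(N^{-2})$, whereas the smaller parameter of Corollary 3.3 gives at least $N^{-3/2}$.

## 6. DEGENERATE PROBLEMS

Conjecture 4.4 of the report [2] is printed as $R(A,b,\omega)\le R_\infty(A(T),\omega)$. In that form it fails for $n=1$, $b=0$ and $\omega>1$, since one sweep then reaches the solution.

The argument given in its support (Theorem 4.3 of [2]) majorizes the error, and so yields the opposite inequality. We therefore take the intended conjecture to be
$$R(A,b,\omega)\ge R_\infty(A(T),\omega). \tag{6.1}$$

**Theorem 6.1**

For each $n\ge7$ there are problems of order $n$, depending on $\epsilon\in(0,1)$, such that $A(T)=A$, $R_\infty(A,1)=-\log(1-\epsilon)$, and
$$\limsup_{\epsilon\to0}\frac{R(A,b,1)}{R_\infty(A,1)}\le1-\cos\frac{2\pi}{n-2}<1.$$

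**Proof:** Let $m=n-2$, and let $A$ be the matrix $C$ of (4.1) with $H=I_2$ and $h=2^{-1/2}(1,-1)^T$. The Schur complement of $H$ is $\epsilon I$, so $A$ is positive definite. For $\omega=1$ we have $\phi\equiv1$, and (4.2) gives $\det Q_A=\lambda^2(\lambda-1+\epsilon)^m$.

Put $x=(\mathbf 1,0,0)$ and $b=Ax$. Then $y=0$ and $A(T)=A$. If $x^{(0)}$ is close enough to $x$, then by (C1) the first $m$ components always remain positive. The last two are
$$x_{m+1}^{(k)}=\max\{0,-p_k\},\qquad x_{m+2}^{(k)}=\max\{0,p_k\},\qquad p_k=\frac s{\sqrt2}\sum_{j\le m}e_j^{(k)},$$
for $k\ge1$. They enter the first $m$ equations only through their difference $w^{(k)}=x^{(k)}_{m+1}-x^{(k)}_{m+2}$, and this equals $-p_k$.

Thus $(e_1^{(k)},\dots,e_m^{(k)},w^{(k)})$ obeys the *linear* Gauss–Seidel iteration for the leading submatrix $A'$ of order $m+1$. Every sufficiently small initial vector occurs. Hence $R(A,b,1)\le R_\infty(A',1)$.

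For $A'$ we have $\phi\equiv\frac12$. By (4.2), every root $\lambda\ne1$ of
$$(2\lambda-1)(\lambda-1+\epsilon)^m=(\epsilon\lambda)^m$$
is an eigenvalue of $\mathcal L_1(A')$. With $\lambda=1-\epsilon\zeta$, the equation becomes
$$(1-2\epsilon\zeta)(1-\zeta)^m=(1-\epsilon\zeta)^m.$$
By Hurwitz's theorem it has a root tending to $1-e^{2\pi i/m}$ as $\epsilon\to0$. Therefore
$$R_\infty(A',1)\le\epsilon\big(1-\cos(2\pi/m)\big)+o(\epsilon).\qquad∎$$

Theorem 3.2 supplies a correct substitute for (6.1). If $T$ has $n_T\ge1$ elements, then for every $\omega\in(0,2)$,
$$R(A,b,\omega)\ge\frac{2\tanh\big(\frac12R_\infty(A(T),\omega)\big)}{n_T\,(1+n_T/\delta)}. \tag{6.2}$$
Theorem 6.1 shows that the order $n_T^{-2}$ in (6.2) cannot be improved when $\omega=1$.

Two questions remain. We have not shown that the dependence of (6.2) on $\delta$ is sharp, because the examples of Section 5 concern the comparison with $A$ and not with $A(T)$. Also, our examples contain large full blocks, so they do not determine the best bound for finite-difference matrices.

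## ABSTRACT

Suppose that S.O.R. has spectral radius $\rho$ for a symmetric positive definite matrix of order $n$, and let $N=n(1+\rho)/(1-\rho)$. For every complementarity problem with this matrix, projected S.O.R. has asymptotic rate at least $N^{-2}$ with the same relaxation parameter, and at least $N^{-3/2}$ with an explicitly modified one.

For $n\ge22$ and large $N$, both bounds are attained up to absolute constants, even when the original parameter is optimal for the linear system. Cryer's conjecture on degenerate problems is shown to fail, for Gauss–Seidel, by a factor of order $n^2$.
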